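# A Cube-Root Law for Selecting Binary User Features From Adaptively Routed Bandit Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heterogeneity-sensitive bandit (HSB) of Chi, Lin and Ing selects each item's relevant user features by penalized logistic likelihood, using only the users routed to that item. We determine how small the penalty can be if selection must be safe under every routing rule. Suppose that $T$ i.i.d. visitors come from $N\le 2^{d-1}$ users with $d$ binary features, that logits are bounded, and that HSB's eigenvalue test holds with threshold $1/\kappa$. Put $L=\min\{T^{1/3},\kappa^{1/2},N\}$. If $d\to\infty$ and $L$ outgrows every power of $d$, the smallest penalty that prevents false selections with a fixed probability is, in the worst case,

$$(1+o(1))\,(d\log L+\log\log T).$$

When the horizon is the binding constraint, this is $\frac d3\log T$, below the familiar $\frac d2\log T$. For $N=2^{d-1}$, the lower bound holds for uniformly random features with an intercept. Any selector that is valid without knowing the routing rule also needs a signal of at least $(1-o(1))d\log L$. For fixed $d$, the penalty $c\log\log n$ at sample size $n$ selects correctly almost surely for every $c>1$, provided the design's smallest eigenvalue outgrows it.

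## 1 INTRODUCTION

A recommendation system cannot choose its visitors, but it does choose which item each visitor sees. The data of an item are therefore a subsample of the visitors, selected in response to earlier clicks. This can make an irrelevant user feature look relevant. For a system that groups users by their relevant features, each such mistake can double the number of groups.

HSB [Chi et al., 2019] addresses the difficulty in two ways. Its selector, Logistic Trimming, charges a penalty of order $(\log n)^{1+\varepsilon}$ for each feature. Its protection mechanism keeps the smallest eigenvalue of the stored design proportional to the sample size $n$. The analysis allows arbitrary routing between forced assignments and shows that selection is eventually correct almost surely. The time this takes enters the regret bound as an unspecified constant.

We ask how far this selection theorem can be improved. The answer depends on how precisely a routing rule can steer the data. We construct a rule that stores only users lying close to a slowly moving hyperplane. Steering to precision $1/L$ gives every irrelevant feature a log-likelihood ratio of about $d\log L$. Up to powers of $d$, it requires about $L^2$ stored users from a slab containing a $1/L$ fraction of the visitors. Hence it needs $L$ distinct users, a design with condition number $L^2$, and $L^3$ visits.

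We prove that no rule does better in any of these three resources, including the leading constant, when $L$ is superpolynomial in $d$. This also locates the last false selection. For example, with uniform users and no protection, BIC can select an irrelevant feature at sample size $4^{(1+o(1))d^2}$, and with high probability it does not do so later.

Our lower bounds concern worst-case routing, which is the class covered by the selection theorem of [Chi et al., 2019]. We do not claim that HSB's own UCB rule attains them, and we do not prove a regret lower bound.

### 1.1 RELATED WORK

The $\log\log n$ penalty is due to [Hannan and Quinn, 1979]. It was studied for logistic regression with non-adaptive covariates by [Qian and Field, 2002]. For general adaptive covariates, the classical consistency conditions involve the logarithm of the largest eigenvalue [Lai and Wei, 1982, Pötscher, 1989].

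In log-likelihood units, the determinant bound of [Abbasi-Yadkori et al., 2011] grows like $\frac d2\log T$. Logistic bounds of order $d\log T$ appear in [Lee et al., 2024], and unregularized self-normalization is studied in [Chen et al., 2026]. [Whitehouse et al., 2023] obtain the order $d\log\kappa+\log\log T$. Our Theorem 1(b) is a logistic counterpart of their bound with the leading constant tracked.

The closest lower bounds are those of [Khamaru et al., 2021] and [Lattimore, 2023]. They show that order $d\log n$ is necessary when the learner can manufacture real-valued covariates. We borrow their idea of choosing covariates orthogonal to a running estimate of a fictitious parameter, which goes back to [Lai and Wei, 1982]. Our rule can only accept or decline binary visitors. This restriction changes the leading constant, and we determine the constant from both sides.

The upper bounds use $\varepsilon$-nets [Haussler and Welzl, 1987], maximum-volume bases [Awerbuch and Kleinberg, 2004], sign-compatible decompositions [Rockafellar, 1969], and the triangulation of [Clarkson, 1988]. The lower bound uses a second-moment argument of the kind known from number partitioning [Karmarkar et al., 1986] and a Gaussian process modeled on stochastic localization [Eldan, 2013].

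## 2 Learning Model, Protection, and Statistical Tools

### 2.1 Learning Model

Fix one item. Users $x_1,x_2,\ldots$ are i.i.d. from a distribution $\mathcal D$ on $\mathcal U\subset\{0,1\}^d$, where $d\ge2$ and $\#\mathcal U\le N$. A *routing rule* chooses $a_t\in\{0,1\}$ using $x_t$, everything observed earlier, and private randomness. If $a_t=1$, the item is assigned and the pair $(x_t,y_t)$ is stored. Conditionally on the user sequence and the past,

$$P(y_t=1)=\sigma(x_t^\top\beta^*),\qquad \sigma(z)=e^z/(1+e^z).$$

Fix $R>0$ and put $\mu=\sigma'(R)$. With $\mathcal A=\mathcal U\cup\{e_1,\ldots,e_d\}$, the parameter space is

$$\Theta=\{\beta:|x^\top\beta|\le R\text{ for all }x\in\mathcal A\}.$$

We assume throughout that $\beta^*\in\Theta/2$. Feature $j$ is *relevant* if $\beta_j^*\ne0$.

### 2.2 Protection

Let $n_t=\sum_{s\le t}a_s$ and $V_t=\sum_{s\le t}a_sx_sx_s^\top$. For $\kappa\in[1,\infty]$, a rule is *$\kappa$-protected* if

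$$\lambda_{\min}(V_t+I)\ge n_t/\kappa\quad\text{for all }t.\tag{1}$$

This is HSB's eigenvalue test with threshold $1/\kappa$ and unit ridge. The value $\kappa=\infty$ imposes no restriction.

### 2.3 Logistic Trimming

Let $l_t(\beta)=\sum_{s\le t}a_s\{y_sx_s^\top\beta-\log(1+e^{x_s^\top\beta})\}$. Logistic Trimming with penalty $p_t$ selects feature $j$ when

$$\Lambda_{j,t}:=\max_{\Theta}l_t-\max_{\beta\in\Theta,\ \beta_j=0}l_t(\beta)>p_t.$$

Define $\Lambda^*_{j,t}$ in the same way with the constraint $\beta_j=\beta_j^*$. The two statistics agree for irrelevant features.

Write $\|w\|_V^2=w^\top Vw$. The *signal* of feature $j$ is

$$\mathcal S_{j,t}=\tfrac18\min\{\|w\|_{V_t}^2:w_j=\beta_j^*\}.$$

For invertible $V_t$, this equals $\beta_j^{*2}/(8(V_t^{-1})_{jj})$. Near $\beta^*=0$ it is half the usual noncentrality parameter.

## 3 Slab Routing

This section describes the rule behind the lower bounds. Fix $\varepsilon\in(0,1/2]$, let $d$ be large, and assume

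$$N\le2^{d-1},\qquad L=\min\{T^{1/3},\kappa^{1/2},N\}\ge d^{10}.\tag{2}$$

**Users and Slabs**

All users have first feature 1. Define $z=Ax\in\{\pm1\}^d$ by $z_1=x_1$ and $z_i=2x_i-x_1$ for $i\ge2$. Then $\|A\|^2\le5d$. Put $\Sigma=Ezz^\top$ and $\tilde y=2y-1$. Set

$$h=d^3/L,\quad \iota=d^{-1/3},\quad\gamma=d^{-4},\quad v_s=d^{-8}(1-\gamma)^s,\quad m=\max\{s:v_s\ge d^{10}/L^2\}.$$

The *slab* of $g\in\mathbb R^d$ is $\{z:|z^\top g|\le h\sqrt d\}$. Let $H(g)=E[zz^\top\mid\text{slab}]$, and let $P_g$ be the projection onto $g^\perp$. Call $g$ *good* if its slab has probability at least $h/4$ and $\|H(g)-P_g\|\le\iota$. Lemma 3 supplies a user distribution for which most Gaussian vectors are good.

**Steering the Data**

We use the following theorem of [Zhai, 2018]. If $X_1,\ldots,X_q\in\mathbb R^d$ are i.i.d., centered, have covariance $H$, and satisfy $\|X_i\|\le\sqrt d$, then their normalized sum $Y=q^{-1/2}\sum_iX_i$ can be coupled with $G\sim N(0,I)$ so that

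$$E\|Y-H^{1/2}G\|^2\le25d^2(1+\log q)^2/q.\tag{3}$$

**Algorithm 1 Slab Routing** (the $\zeta_s$ are independent $N(0,I)$ vectors)

1. *Phase 1.* Draw $u_0\sim N(0,I)$. Store the first $k$ users and set $b=\sqrt{2\nu/k}\,/\|u_0\|_\Sigma$, with $k$ and $\nu$ specified below.
2. *Phase 2.* For $s=0,\ldots,m-1$, put $g_s=u_s/\sqrt{1+v_0-v_s}$.
   - If $g_s$ is not good, the stage is *idle*. Set $\xi_s=\zeta_s$.
   - Otherwise the stage is *active*. Store the next $q_s=\lfloor\gamma/((1+\iota)b^2v_s)\rfloor$ users in the slab of $g_s$, and compute $Y_s=q_s^{-1/2}\sum\tilde yz$ over them. Draw $G_s$ given $Y_s$ from the coupling (3) for fair responses. With $H_s=H(g_s)$ and $\chi_s=b^2q_sv_s/\gamma$, set
   $$\xi_s=(\chi_sH_s)^{1/2}G_s+(I-\chi_sH_s)^{1/2}\zeta_s.$$
   - Set $u_{s+1}=u_s+\sqrt{\gamma v_s}\,\xi_s$.
3. *Phase 3.* Put $u=u_m+\sqrt{v_m}\,\zeta_m$. If $u/\sqrt{1+v_0}$ is good, store the next $q_*=\lceil(1+\nu)L^2/(b^2d^{10})\rceil$ users in its slab. Store nothing afterwards.

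The *plain start* takes $\nu=1/d$ and $k=\lfloor d^4T/L^3\rfloor$.

The *waiting start* is used only when $\log\log T>d$. It takes $\nu=(1-\varepsilon/2)\log\log T$. Its checkpoints are the powers of $d^4$ in $[T^{1-\varepsilon},T^{1-\varepsilon/2}]$, and $k$ is the first checkpoint with

$$\sum_{t\le k}\tilde y_tz_t^\top u_0\ge\sqrt{2k\nu}\,\|u_0\|_\Sigma.\tag{4}$$

The run *aborts* if $\|u_0\|\notin[\sqrt d/2,2\sqrt d]$ or the waiting start finds no such checkpoint. It then stores nothing further, and all stages are idle.

Under $\beta^*=0$, each $\xi_s$ is exactly standard Gaussian given the history before its stage. Thus every $g_s$ is standard Gaussian, even though the responses drive its motion.

## 4 Selection Analysis

Write $\mathrm{LL}(n)=\log\log(n+3)$. Theorem 1 bounds the likelihood ratio that any routing rule can create.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. There is $C=C(R,\varepsilon)$ such that, for every routing rule, each of the following holds with probability at least $1-\delta$, simultaneously for all $j$.*

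*(a) For all $t$,*
$$\Lambda^*_{j,t}\le(1+\varepsilon)\{d\log N+\mathrm{LL}(n_t)+\log(1/\delta)\}+Cd\log d.$$

*(b) If the rule is $\kappa$-protected, the same bound holds with $\sqrt\kappa$ in place of $N$.*

*(c) For a given $T\ge3$ and all $t\le T$,*
$$\Lambda^*_{j,t}\le(1+\varepsilon)\{\tfrac d3\log T+\log(1/\delta)\}+Cd\log d.$$

Theorem 2 shows that each leading constant is attained, and that changing the selector does not remove the obstacle.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $d\ge d_0(R,\varepsilon)$. Assume (2), and put $B=d\log(L/d^9)$. There is a distribution on at most $N$ users, with $\lambda_{\min}(Exx^\top)\ge1/(10d)$, for which the following hold. If $N=2^{d-1}$, it is uniform on $\{1\}\times\{0,1\}^{d-1}$.*

*(a) Under $\beta^*=0$, some $\kappa$-protected rule gives, with probability at least $1-\varepsilon$,*
$$\min_j\Lambda_{j,T}\ge(1-\varepsilon)(B+\log\log T)\quad\text{and}\quad n_T\ge T^{1-\varepsilon}/L^3.$$

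*(b) Fix $j$. Consider any selector that sees the users, routing decisions and stored responses up to round $T$, but is not told the rule. Suppose that under $\beta^*=0$ it selects $j$ with probability at most $\alpha$ for every $\kappa$-protected rule. Then there are $\beta^*\in\Theta/2$ and a $\kappa$-protected rule, which may depend on $\beta^*$, such that*
$$P\big(j\text{ is not selected and }\mathcal S_{j,T}\ge(1-\varepsilon)B\big)\ge1-\alpha-\varepsilon.$$

In part (a), all users have the same preference. Yet any smaller penalty selects every feature, so each distinct user is placed in a separate group.

Let $p^*$ be the infimum of the constant penalties for which the probability of any false selection up to round $T$ is at most $\delta$, uniformly over distributions on at most $N$ users, parameters $\beta^*\in\Theta/2$, and $\kappa$-protected rules. The two theorems immediately give the following.

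**Corollary 1.** *Fix $R$ and $\delta\in(0,1)$. If $d\to\infty$, $N\le2^{d-1}$ and $\log L/\log d\to\infty$, then*
$$p^*=(1+o(1))\big(d\log\min\{T^{1/3},\kappa^{1/2},N\}+\log\log T\big).$$

Thus, in this regime, protection lowers the leading term only when its threshold $1/\kappa$ exceeds both $T^{-2/3}$ and $N^{-2}$.

**Corollary 2.** *(i) If $\Lambda^*_{j,t}\le p_t$ and $\mathcal S_{j,t}>p_t/\mu$, then $j$ is selected.*

*(ii) Fix $d$. Suppose that almost surely $n_t\to\infty$, $\liminf p_t/\log\log n_t>1$ and $\lambda_{\min}(V_t)/p_t\to\infty$. Then almost surely the selected features are eventually exactly the relevant ones. The constant 1 cannot be lowered.*

By (i), Logistic Trimming attains the signal level of Theorem 2(b) up to a factor depending on $R$ whenever $\log\log T=O(B)$. Part (ii) reduces HSB's penalty to the Hannan–Quinn level and weakens its linear eigenvalue requirement. However, "eventually" can mean a very long time.

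**Corollary 3.** *Let users be uniform on $\{1\}\times\{0,1\}^{d-1}$. Let $d\to\infty$ and $\log\kappa/\log d\to\infty$, and put $K=d\log\min\{2^{d-1},\sqrt\kappa\}$. Let $n^\dagger$ be the largest stored sample size at which a false selection occurs. In each row below, "$\le$" holds with probability tending to one for every $\kappa$-protected rule, and "$\ge$" does so for some such rule under $\beta^*=0$.*

| Penalty at sample size $n$ | Last false selection |
|---|---|
| $(\log n)^{1+a}$, fixed $0<a<1$ (HSB) | $\log n^\dagger=(1+o(1))K^{1/(1+a)}$ |
| $\frac12\log n$ (BIC) | $\log n^\dagger=(2+o(1))K$ |
| $c\log\log n$, fixed $c>1$ | $\log\log n^\dagger=(1+o(1))K/(c-1)$ |

The constant $T_{\delta_2,d_{\mathcal U},b}$ in the regret bound of [Chi et al., 2019] is a time after which selection is correct. For these thresholds, the first row limits every estimate of that time which allows arbitrary protected routing.

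## A Appendix

### A.1 Proof of Theorem 1

Constants $C$ depend only on $R$ and $\varepsilon$. It suffices to obtain the factor $1+O(\varepsilon)$ and then rescale $\varepsilon$. We need two geometric lemmas, whose proofs are deferred to Section A.4.

**Lemma 1.** *There is a family of at most $(4(N+d))^d$ lists, each of at most $d$ vectors, with the following properties. Every $v\ne0$ is a positive combination of one list $(r_i)$. For every $x\in\mathcal A$, each $x^\top r_i$ is zero or has the sign of $x^\top v$. Each $r_i$ is orthogonal to $d-1$ linearly independent members of $\mathcal A$.*

**Lemma 2.** *Given $x_1,\ldots,x_T$, there is a set $\mathcal N$ of at most $(Cd^3T^{1/3}\log^2T)^d$ points such that every $v\in2\Theta$ is a convex combination of points $\tilde v\in\mathcal N$ satisfying*
$$\|\tilde v-v\|_{V_t}^2\le4\mu\varepsilon\|v\|_{V_t}^2+2\tag{5}$$
*for all $t\le T$ and all routing decisions.*

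*Proof of Theorem 1.* Put $F_t(v)=l_t(\beta^*+v)-l_t(\beta^*)$. For each $v$, the process $e^{F_t(v)}$ is a mean-one martingale, also conditionally on all users. Let $\mathcal N_1,\mathcal N_2,\ldots$ be sets of size at most $M$ that are fixed once the users are given. Ville's inequality and a union bound give, with probability at least $1-\delta$,

$$F_t(w)\le\log(M/\delta)+(1+\varepsilon)\log k+C\quad\text{for all }t,\ k,\ w\in\mathcal N_k.\tag{6}$$

The rest is deterministic. Fix $t$, drop it from the notation, and let $v=\hat\beta-\beta^*$, where $\hat\beta$ maximizes $l$ over $\Theta$. Optimality and strong concavity give

$$l(\hat\beta)-l(\beta)\ge\tfrac\mu2\|\hat\beta-\beta\|_V^2\quad(\beta\in\Theta).\tag{7}$$

In particular, $F(v)\ge\frac\mu2\|v\|_V^2$. Also $\Lambda_j^*\le F(v)$.

Suppose that $v$ is a convex combination of points satisfying (5). Average the inequality

$$F(\tilde v)\ge F(v)+\nabla F(v)^\top(\tilde v-v)-\tfrac18\|\tilde v-v\|_V^2$$

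over this combination. The linear term vanishes, so one of the points satisfies

$$F(\tilde v)\ge(1-\varepsilon)F(v)-\tfrac14.\tag{8}$$

*Part (c).* Combine Lemma 2, (8), and (6) with $k=1$. The remaining term is absorbed using $2\log\log T\le\varepsilon\log T+C$.

*Part (b).* We may assume $F(v)>1$. Choose $k\ge1$ with $2R2^{-k}<\|v\|_\infty\le4R2^{-k}$. Each summand of $F$ is 1-Lipschitz in $x^\top v$, so $1<4Rdn2^{-k}$. Hence $\log k\le\mathrm{LL}(n)+C\log d$.

Let $\mathcal N_k$ be a cubic grid covering $[-4R2^{-k},4R2^{-k}]^d$ with spacing $c2^{-k}/(d\sqrt\kappa)$, where $c=\min\{1,4R\sqrt{\mu\varepsilon}\}$. It has at most $(Cd\sqrt\kappa)^d$ points. By (1), the corners of the cell containing $v$ satisfy

$$\|\tilde v-v\|_V^2\le c^24^{-k}n/\kappa\le c^24^{-k}(\lambda_{\min}(V)+1)\le4\mu\varepsilon\|v\|_V^2+1.$$

Now apply (8) and (6).

*Part (a).* We may assume $v_j\ne0$, since otherwise $\Lambda_j^*=0$. Write $v=\sum_i\lambda_ir_i$ as in Lemma 1. Let $J$ index the vectors with nonzero $j$-th coordinate, and scale these so that $|r_{ij}|=1$. Then $\sum_{i\in J}\lambda_i=|v_j|$.

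Put $\tau=\mu\varepsilon/2\le1/16$, and choose $k\ge1$ with $2R2^{-k}<|v_j|\le4R2^{-k}$. For $i\in J$, round $\lambda_i$ down to a multiple $\tilde\lambda_i$ of $\tau R2^{-k}/d$. Set $u=\sum_{i\in J}\tilde\lambda_ir_i$. Then $v_j=(1+\tau_0)u_j$ for some $\tau_0\in[0,\tau]$. Moreover, $x^\top u$ lies between $0$ and $x^\top v$ for every $x\in\mathcal A$.

Let $w=v-(1+\tau_0)u$. Then $w_j=0$, and $x^\top w$ lies between $-\tau x^\top v$ and $x^\top v$. Since $\beta^*\in\Theta/2$, it follows that $\beta^*+w\in\Theta$.

The increment of a concave function over an interval of fixed length decreases as the interval moves right. Apply this to each summand of $F$, reflecting its argument when $x^\top v<0$. With $f(s)=F(su)$, we obtain

$$\Lambda_j^*\le F(v)-F(w)\le f(1)-f(-\tau_0).$$

Put $q=\|u\|_V^2$. On $[-\tau_0,1]$ we have $\mu q\le-f''\le q/4$. Let $\bar f=f(1-\varepsilon)/(1-\varepsilon)$, the average of $f'$ over $[0,1-\varepsilon]$. Then $f'\le\bar f-\mu q/4$ on $[1-\varepsilon,1]$, and $f'\le\bar f+q/2$ on $[-\tau_0,0]$. Integrating and using $\tau_0/2\le\mu\varepsilon/4$ gives

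$$\Lambda_j^*\le\frac{1+\tau_0}{1-\varepsilon}F((1-\varepsilon)u).\tag{9}$$

Let $\mathcal N_k$ contain all possible points $(1-\varepsilon)u$. Counting coordinates, lists and rounded coefficients gives

$$\#\mathcal N_k\le d(4(N+d))^d(5d/\tau)^d.$$

It remains to bound $k$. Each $r_i$ with $i\in J$ solves a nonsingular 0/1 system whose right side is a signed unit vector. Cramer's rule gives $\|r_i\|_\infty\le d!$, so $F((1-\varepsilon)u)\le4Rn\,d\,d!\,2^{-k}$. Either this likelihood ratio is at most 1, or $\log k\le\mathrm{LL}(n)+C\log d$. In both cases, (9) and (6) give the claim. □

**Remark 1.** *The proof of part (c) conditions on the users. It therefore applies to any user sequence fixed in advance, and to real features in $[-1,1]^d$.*

### A.2 Proof of Theorem 2

**Notation**

Limits are taken as $d\to\infty$, uniformly over (2). We write $P$ for the law of Algorithm 1 under $\beta^*=0$, and $o_P,O_P$ for orders in probability.

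Reparametrize by $\beta=2A^\top\vartheta$. Then $x^\top\beta=2z^\top\vartheta$, and $\beta_j=0$ is equivalent to $\vartheta\perp\pi_j$, where $\pi_j=Ae_j/\|Ae_j\|$. With sums over all stored users, put

$$S=\sum\tilde yz,\qquad W=\sum zz^\top,\qquad F(\vartheta)=S^\top\vartheta-\sum\log\cosh(z^\top\vartheta).$$

Here $F$ is the log-likelihood ratio against zero. The fictitious parameter is $\theta=bu$. The next two lemmas are proved in Section A.4.

**Lemma 3.** *Under (2), there is a distribution on at most $N$ sign vectors with first coordinate 1 such that $\|\Sigma-I\|\le1/2$ and $g\sim N(0,I)$ is good with probability $1-O(d^{-1/3})$. For $N=2^{d-1}$, the uniform distribution works.*

**Lemma 4.** *Run Algorithm 1 with this distribution.*

*(i) With probability $1-o(1)$, the run does not abort, ends by round $T$, satisfies (1), and has $2A^\top\theta\in\Theta/2$.*

*(ii) $\|\theta\|_W^2=(2+o_P(1))(B+\nu)$ and $S^\top\theta\ge(2-o_P(1))(B+\nu)$.*

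*(iii) For each fixed $c>0$,*
$$\max_j\sup_{\vartheta\perp\pi_j}\{Y^\top\vartheta-c\|\vartheta\|_W^2\}=o_P(B+\nu)$$
*holds for $Y=S$. With the plain start it also holds for $Y=W\theta$.*

*(iv) Given the preceding history, an active stage contributes at least $\gamma\chi_sd/2-o(\gamma/d)$ to $F(\theta)$ in expectation. With the plain start, the expected contribution of Phases 1 and 3 is at least $-O(1/d)$.*

The definition of $m$ gives

$$m\gamma d=(2+o(1))B,\qquad m\gamma\le2d,\qquad d\log d\le B\le d^2.\tag{10}$$

*Proof of Theorem 2.* Use the distribution of Lemma 3. The eigenvalue claim follows from $\Sigma\succeq I/2$ and $\|A\|^2\le5d$.

Modify Algorithm 1 to stop storing permanently if the next stored user would violate (1). The resulting rule is $\kappa$-protected. By Lemma 4(i), with probability $1-o(1)$ neither this modification nor the horizon affects the run.

*Part (a).* Use the waiting start if $\log\log T>d$. Otherwise use the plain start, noting that $\log\log T=o(B)$. Since $\log\cosh a\le a^2/2$, Lemma 4(ii) gives

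$$F(\theta)\ge(1-o_P(1))(B+\nu).$$

For $|a|\le R/2$ we have $\log\cosh a\ge2\mu a^2$. Hence $F(\vartheta)\le S^\top\vartheta-2\mu\|\vartheta\|_W^2$ on the parameter space. By Lemma 4(iii), all the maxima constrained by $\beta_j=0$ are $o_P(B+\nu)$. Subtracting proves the bound on $\min_j\Lambda_{j,T}$. Finally, $n_T\ge k\ge T^{1-\varepsilon}/L^3$.

*Part (b).* Use the plain start, for which $b$ depends only on $u_0$. Define a second law $\tilde P$ for the unmodified run as follows.

First draw $(u_0,u)$ from its law under $P$. Then run the three phases with responses generated by $\beta^*=2A^\top\theta$. In an active stage, draw $G_s$ given $Y_s$ from the same kernel as before. In every stage, draw the remaining private variables, including $u_{s+1}$, from their conditional law under $P$ given $u$ and everything generated so far. For fixed $(u_0,u)$, this is a routing rule in a fixed logistic environment.

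We compute $\mathrm{KL}(P\|\tilde P)$ by the chain rule, revealing $(u_0,u)$ first. In an active stage, compare both conditional laws of the arrivals, responses and $G_s$ with the reference law that uses fair responses.

Under $\tilde P$, the log density is the stage's contribution to $F(\theta)$. Under $P$, the stage data and $u$ are conditionally independent given $G_s$ and the past. The expected log density is therefore the conditional mutual information between $G_s$ and $(u-u_s)/\sqrt{v_s}$. These vectors are jointly Gaussian and standard, with cross-covariance $(\gamma\chi_sH_s)^{1/2}$. Since $\operatorname{tr}H_s=d$ and $\chi_sH_s\preceq I$, their mutual information is

$$-\tfrac12\log\det(I-\gamma\chi_sH_s)\le\tfrac12\gamma\chi_sd+\tfrac12\gamma^2d.$$

By Lemma 4(iv), the stage contributes $o(\gamma/d)$ to the divergence. The remaining private variables contribute nothing. In Phases 1 and 3, responses under $P$ are fair even given $u$, so these phases contribute $O(1/d)$, again by Lemma 4(iv). Thus (10) gives $\mathrm{KL}(P\|\tilde P)=o(1)$.

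By Pinsker's inequality, the laws are $o(1)$ apart in total variation. This remains true after applying the protection modification to both.

The signal computed at $2A^\top\theta$ is

$$\tfrac12\min_{\vartheta\perp\pi_j}\|\theta-\vartheta\|_W^2
=\tfrac12\|\theta\|_W^2-\sup_{\vartheta\perp\pi_j}\{\vartheta^\top W\theta-\tfrac12\|\vartheta\|_W^2\}.$$

By Lemma 4(ii) and (iii), it equals $(1+o_P(1))B$. Consider the event that this signal is at least $(1-\varepsilon)B$, that $2A^\top\theta\in\Theta/2$, and that $j$ is not selected. It has probability at least $1-\alpha-o(1)$ under $P$, and hence under $\tilde P$. Fixing a suitable value of $(u_0,u)$ proves the claim. □

### A.3 Proof of Corollaries 2 and 3

*Proof of Corollary 2.* Suppose that both $\Lambda^*_{j,t}$ and $\Lambda_{j,t}$ are at most $p_t$. By (7), the two constrained maximizers are each within $V_t$-distance $\sqrt{2p_t/\mu}$ of $\hat\beta$. Their $j$-th coordinates differ by $\beta_j^*$, so $\mathcal S_{j,t}\le p_t/\mu$. This proves (i).

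For (ii), let $\delta$ and $\varepsilon$ tend to zero in Theorem 1(a). Almost surely, $\Lambda^*_{j,t}\le p_t$ eventually for all $j$. This excludes the irrelevant features. The relevant ones are selected by (i), because $\mathcal S_{j,t}\ge\beta_j^{*2}\lambda_{\min}(V_t)/8$.

For sharpness, take users uniform on $\{e_1,\ldots,e_d\}$, let $\beta^*=0$, and store everyone. The classical law of the iterated logarithm gives $\limsup\Lambda_{j,t}/\log\log t=1$. □

*Proof of Corollary 3.* Write $p(n)$ for the penalty. By Theorem 1(a) and (b) with $\delta=1/d$, with probability tending to one every false selection at sample size $n$ requires

$$p(n)\le(1+\varepsilon)(K+\mathrm{LL}(n))+o(K).$$

Solving for $n$ gives the upper bounds.

For the lower bounds, take the largest $T$ with $p(T)\le(1-2\varepsilon)(K+\log\log T)$. In all three rows, $K/d=o(\log T)$. For the first row this uses $K\le d^2$ and $a<1$. Thus $L=e^{K/d}=T^{o(1)}$. Theorem 2(a) gives, with probability at least $1-\varepsilon$, a false selection with $\log n_T\ge(1-\varepsilon-o(1))\log T$. Let $\varepsilon$ tend to zero slowly. □

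### A.4 Proof of Lemmas 1 to 4

*Proof of Lemma 1.* Consider the arrangement of hyperplanes $x^\perp$, for $x\in\mathcal A\setminus\{0\}$. It contains the coordinate hyperplanes, so its closed faces are pointed cones. In each nonzero face, fix a vector spanning an extreme ray.

Take the smallest face containing $v$, and subtract the largest multiple of its fixed vector that leaves the remainder in that face. The remainder lies in a proper subface. Repeating reaches zero in at most $d$ steps. The vectors used have the required sign and orthogonality properties, and their list is determined by the chain of faces visited.

Every chain extends to a flag $\{0\}=E_0\subset\cdots\subset E_d$ with $\dim E_i=i$. The span of $E_{i-1}$ is the intersection of the span of $E_i$ with one hyperplane of the arrangement. There are therefore at most $(N+d)^d$ sequences of spans. Given the spans and $E_{i-1}$, there are at most two choices for $E_i$, one on each side. Each flag has at most $2^d$ subchains of nonzero faces. Multiplying gives the count. □

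*Proof of Lemma 2.* Put $\alpha=\sqrt{4\mu\varepsilon}$. For $v,w\in\mathbb R^d$, define

$$E(v,w)=\{t\le T:|x_t^\top w|>\max(\alpha|x_t^\top v|,T^{-1/2})\}.$$

This set is a fixed Boolean combination of six halfspaces. By Sauer's lemma, there are at most $(T+1)^{6(d+1)}$ such sets. Sample $r=\lceil7(d+1)T^{1/3}\log(T+1)\rceil$ indices independently and uniformly. A given set of size at least $T^{2/3}$ is missed with probability at most $(T+1)^{-7(d+1)}$. We can therefore fix a sample that meets every $E(v,w)$ of that size or larger.

Given $v$, assign each sampled user $x$ the tolerance $\max(\alpha|x^\top v|,T^{-1/2})$. Assign each $e_i$ the tolerance $T^{-1/3}/d$. Divide these $r+d$ vectors by their tolerances, and choose $d$ of them with largest absolute determinant. By Cramer's rule, every scaled vector is a combination of the chosen ones with coefficients in $[-1,1]$. Thus, if $w$ meets the chosen tolerances with a factor $1/d$ to spare, it meets all the tolerances.

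Fix two grids covering $[-2R,2R]$, independent of $v$:

- The user grid is uniform near zero and geometric elsewhere. The cell containing $a$ has length at most $\max(\alpha|a|,T^{-1/2})/d$. It needs at most $Cd\log T$ points.
- The coordinate grid has spacing $T^{-1/3}/d^2$. It needs at most $Cd^2T^{1/3}$ points.

For each chosen vector, round its inner product with $v$ to either endpoint of the appropriate grid cell. This determines $2^d$ points $\tilde v$ whose convex hull contains $v$.

Each $w=\tilde v-v$ meets all the tolerances. Hence $\#E(v,w)<T^{2/3}$ and $|x_t^\top w|\le\|w\|_1\le T^{-1/3}$. Summing over any subsample gives

$$\|w\|_{V_t}^2\le\alpha^2\|v\|_{V_t}^2+T\cdot T^{-1}+T^{2/3}T^{-2/3},$$

which is (5). Each $\tilde v$ is specified by $d$ pairs consisting of a vector and a grid value. The number of available pairs is at most $Crd\log T+Cd^3T^{1/3}$, which gives the size bound. □

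*Proof of Lemma 3.* If $N=2^{d-1}$, use all sign vectors with first coordinate 1. Otherwise use the empirical distribution of $N$ independent uniform draws from them, and include this randomness in the expectations below.

Let $p_h=P(|N(0,1)|\le h)\ge h/2$, and define

$$w(z)=p_h^{-1}\mathbf 1\{|z^\top g|\le h\sqrt d\},\qquad Z=E_zw(z),\qquad M=E_z[w(z)zz^\top].$$

Then $EZ=1$, $\operatorname{tr}M=dZ$, and $H(g)=M/Z$ when $Z>0$.

For two independent users, put $r=z^\top\tilde z/d$ and $\phi(r)=E_g[w(z)w(\tilde z)]$. We have $EZ^2=E\phi(r)$ and $E\|M\|_F^2=d^2E[r^2\phi(r)]$. Unless the same entry of the random list is drawn twice, $|r|$ is distributed as the absolute mean of $d$ independent signs.

The event $|r|=1$ has probability at most $2/N$, and there $\phi(r)\le2/h$. It contributes $O(d^{-3})$ to $E\phi(r)$, since $Nh\ge d^3$. For $|r|<1$, we have $1-|r|\ge2/d$, and the bivariate normal density gives

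$$\phi(r)=(1-r^2)^{-1/2}(1+O(dh^2)).$$

The range $1/2<|r|<1$ contributes an exponentially small amount. For $|r|\le1/2$, we have $\phi(r)=1+r^2/2+O(r^4+d^{-13})$. A mean of $d$ signs has second, fourth and sixth moments $1/d$, $3/d^2+O(d^{-3})$ and $O(d^{-3})$. Therefore

$$EZ^2=1+\frac1{2d}+O(d^{-2}),\qquad E\|M\|_F^2=d+\frac32+O(d^{-1}).\tag{11}$$

Expanding the square gives

$$\Big\|M-\frac{dZ}{d-1}P_g\Big\|_F^2=\|M\|_F^2-\frac{d^2Z^2}{d-1}+\frac{2dZ}{d-1}\frac{g^\top Mg}{\|g\|^2}.$$

By (11), the first two terms have total expectation $O(1/d)$. When $\|g\|\ge1$, the last term is at most $4dh^2Z^2$. It is always at most $4dZ^2\le4d\,4^d$, while $P(\|g\|<1)=e^{-\Omega(d\log d)}$. Thus the whole expectation is $O(1/d)$.

By the Markov and Chebyshev inequalities, with probability $1-O(d^{-1/3})$ the displayed Frobenius norm is at most $\iota/4$ and $Z\ge1/2$. On this event $g$ is good. Finally, $E\|\Sigma-I\|_F^2\le d^2/N$. Markov's inequality over the random list gives one list with both required properties. □

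*Proof of Lemma 4.* We first treat the start, then the four claims.

*The start.* By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$\Big\|t^{-1}\sum_{s\le t}z_sz_s^\top-\Sigma\Big\|\le\iota\quad\text{for all }t\ge d^4.\tag{12}$$

For the waiting start, imagine continuing through all checkpoints. At checkpoint $t$, each coordinate of $\sum_{s\le t}\tilde y_sz_s$ exceeds $2\sqrt{t\log(d\log T)}$ in absolute value with probability at most $2(d\log T)^{-2}$. Since $\log(d\log T)\le4\nu$, with probability $1-o(1)$ all checkpoints satisfy

$$\Big\|\sum_{s\le t}\tilde y_sz_s\Big\|\le4\sqrt{dt\nu}.\tag{13}$$

Given $u_0$, the variables $\tilde y_tz_t^\top u_0/\|u_0\|_\Sigma$ are i.i.d., centered, of variance one, and bounded by $\sqrt{2d}$. By the Berry–Esseen theorem, their standardized sum between consecutive checkpoints exceeds $\sqrt{2(1-\varepsilon/4)\log\log T}$ with probability at least $(\log T)^{-1+\varepsilon/8}$.

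There are at least $\varepsilon\log T/(9\log d)$ independent such sums, and $\log T>e^d$. One therefore exceeds this level with probability $1-o(1)$. By (13), the sum up to the preceding checkpoint is smaller by a factor $O(d^{-3/2})$, so (4) holds. The run thus aborts with probability $o(1)$.

*Claim (i).* On a run that does not abort, both starts satisfy $d^4\le k\le d^4T/L^3$ and $1/d\le\nu\le k/d^5$. Also $d/8\le\|u_0\|_\Sigma^2\le6d$. Substitution gives

$$b\le4\sqrt{\nu/(kd)}\le4d^{-3},\qquad \chi_s=1-o(1),$$

$$d^4\le q_s\le\gamma(1-\gamma)^{m-s}q_*,\qquad d^{10}k\le q_*\le7kL^2/d^8.\tag{14}$$

Phases 2 and 3 store at most $2q_*$ users. Given Phase 1, their expected duration is at most $8q_*/h\le56T/d^7$. Since $k=o(T)$, the run ends by round $T$ with probability $1-o(1)$.

The ridge ensures (1) for $t\le d^4$. For $d^4\le t\le k$, (12) gives $\lambda_{\min}(V_t)\ge t/(20d)$. Afterwards, $n_t\le k+2q_*\le\kappa k/(20d)$, so (1) continues to hold.

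Since $u\sim N(0,(1+v_0)I)$, with probability $1-o(1)$ we have

$$\sqrt d/2\le\|u\|\le2\sqrt d,\qquad\min_j|\pi_j^\top u|\ge d^{-2}.\tag{15}$$

Then $|2x^\top A^\top\theta|=O(d^{-3/2})$ for every $x\in\mathcal A$, which completes (i).

*Claims (ii) and (iv).* Each stage is idle with probability $o(1)$, uniformly in $s$. By Markov's inequality and (10),

$$\gamma d\sum_{s\text{ active}}\chi_s=(2+o_P(1))B.\tag{16}$$

Put $\eta=d^4/L$. Users stored in stage $s$ satisfy $|z^\top u_s|\le\eta\le\sqrt{v_s}/d$. Let $\hat H_s$ be their empirical second-moment matrix. Conditionally on the history before the stage,

$$\operatorname{tr}\hat H_s=d,\qquad E\|\hat H_s-H_s\|_F^2\le d^2/q_s\le d^{-2}.\tag{17}$$

The stage contributes $\gamma\chi_sQ_s$ to $\|\theta\|_W^2$, where

$$Q_s=\big\|u_{s+1}/\sqrt{v_s}+\sqrt{1-\gamma}\,\omega\big\|_{\hat H_s}^2.$$

Here $\omega=(u-u_{s+1})/\sqrt{v_{s+1}}$ is standard Gaussian and independent of the history through this stage. Moreover,

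$$E\|u_{s+1}/\sqrt{v_s}\|_{\hat H_s}^2\le2d^{-2}+2\gamma d^2=4d^{-2}.$$

Given $\hat H_s$, the form $\|\omega\|_{\hat H_s}^2$ has mean $d$ and variance $2\|\hat H_s\|_F^2$, whose expectation is $O(d)$. Consequently,

$$EQ_s\le d+4d^{-2},\qquad E|Q_s-d|=O(\sqrt d).\tag{18}$$

By (16), Phase 2 contributes $(2+o_P(1))B$ to $\|\theta\|_W^2$.

Its contribution to $S^\top\theta$, with sums over active stages, is

$$\sum_s b\sqrt{q_s}Y_s^\top u_s+\sum_s\gamma\sqrt{\chi_s}Y_s^\top\xi_s+\sum_s b\sqrt{q_s}Y_s^\top(u-u_{s+1}).\tag{19}$$

The first sum is a martingale with second moment at most $m\gamma/d^2$. In the third, expand $u-u_{s+1}$ into its increments and exchange the sums. This gives a martingale with second moment at most $E\sum_sv_{s+1}b^2q_sd\le m\gamma d$. Both sums are $o_P(B)$.

For the middle sum, (3) and (14) give $\Delta_s^2:=E\|Y_s-H_s^{1/2}G_s\|^2=o(1/d)$. Write

$$Y_s^\top\xi_s=(Y_s-H_s^{1/2}G_s)^\top\xi_s+\sqrt{\chi_s}\,G_s^\top H_sG_s+G_s^\top H_s^{1/2}(I-\chi_sH_s)^{1/2}\zeta_s.$$

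It follows that $E|Y_s^\top\xi_s-\sqrt{\chi_s}d|=O(\sqrt d)$. By (16), the whole of (19) is $(2+o_P(1))B$.

Both $Y_s$ and $H_s^{1/2}G_s$ have expected squared norm $d$, so $EY_s^\top\xi_s=\sqrt{\chi_s}(d-\Delta_s^2/2)$. The stage's other two terms in (19) have mean zero. With (18) and $\log\cosh a\le a^2/2$, its expected contribution to $F(\theta)$ is at least

$$\gamma\chi_s\big(d/2-\Delta_s^2/2-2d^{-2}\big).$$

This proves the first assertion of (iv).

Phase 3 contributes at most $b^2q_*\eta^2\le2(1+\nu)/d^2$ to $\|\theta\|_W^2$. With the plain start, Phase 1 contributes $O(\nu)=O(1/d)$ in expectation. In both cases the responses are fair given $\theta$ and the users. The linear contribution is therefore centered, with conditional variance equal to the quadratic contribution. These terms are negligible in (ii), and the rest of (iv) follows.

With the waiting start, use $\|u-u_0\|=O_P(d^{-7/2})$. By (12), Phase 1 contributes $(2+o_P(1))\nu$ to $\|\theta\|_W^2$. By (4) and (13), its linear contribution is at least $2\nu-16\nu\|u-u_0\|$, and is $O_P(\sqrt d\,\nu)$ in absolute value. This completes (ii) and also shows that

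$$|S^\top\theta|=O_P(B+\sqrt d\,\nu).\tag{20}$$

*Claim (iii).* With probability $1-o(1)$, (15) holds, Phase 3 takes place, and its empirical second-moment matrix satisfies $\|\hat H-P_u\|\le1/2$. The last assertion follows as in (17).

For $\vartheta\perp\pi_j$, write $\vartheta=P_u\vartheta+a\,u/\|u\|$. By (15), $|a|\le d^3\|P_u\vartheta\|$. Since Phase 3 users satisfy $|z^\top u|\le\eta\le d^{-6}$,

$$\|\vartheta\|_{\hat H}\ge\|P_u\vartheta\|/\sqrt2-|a|\eta/\|u\|\ge\|P_u\vartheta\|/2.$$

Hence $\|\vartheta\|_W^2\ge q_*\|P_u\vartheta\|^2/4$. For any vector $Y$,

$$Y^\top\vartheta\le\|P_u\vartheta\|\big(\|Y\|+d^3|Y^\top\theta|/\|\theta\|\big).$$

Also $q_*\|\theta\|^2\ge(1+\nu)d^{11}/4$. Maximizing over $\|P_u\vartheta\|$ bounds the expression in (iii) by

$$\frac2c\left(\frac{\|Y\|^2}{q_*}+\frac{4(Y^\top\theta)^2}{(1+\nu)d^5}\right).\tag{21}$$

For both choices of $Y$, the second term is $o_P(B+\nu)$ by (ii), (20) and $B\le d^2$. It remains to bound the first term.

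Take $Y=S$. Given Phase 1, the contribution of Phases 2 and 3 has expected squared norm at most $2dq_*$. Phase 1 has expected squared norm at most $dk$ with the plain start, and is bounded by (13) with the waiting start. By (14), $\|S\|^2/q_*=O_P(d+\nu/d^9)$.

Take $Y=W\theta$ with the plain start. A block with Gram matrix $W_0$ satisfies $\|W_0\theta\|\le\|W_0\|^{1/2}\|\theta\|_{W_0}$. By (17), (18) and Cauchy–Schwarz, stage $s$ contributes at most $2\sqrt{\gamma dq_s}$ in conditional expected norm. By (14), these bounds sum to at most $4\sqrt{dq_*}$. Phases 1 and 3 have $\|W_0\|\le dq_*$ and $\|\theta\|_{W_0}^2=O_P(1/d)$. Thus $\|W\theta\|^2/q_*=O_P(d)$.

Since $B\ge d\log d$, the first term of (21) is $o_P(B+\nu)$ in both cases. □
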